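# An Elementary Proof of the Multi-Step EDMD Error Bound by Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-based model predictive control needs linear predictors that stay accurate over a whole horizon. Multi-step extended dynamic mode decomposition (EDMD) fits such predictors by causal least squares, and Tan, Zhou, Braatz, Drgoňa and Wu showed that its estimation error grows only polynomially with the horizon. Their proof, like the standard analyses of least squares with bounded random features, depends on matrix concentration theory. This paper gives a short proof that uses only elementary linear algebra, convexity and Markov's inequality. The main step resamples the data with replacement and averages one product of contractions in two orders, which bounds the empirical Gram matrix from below. Causality enters only as a linear subspace constraint. The bound is recovered at the same sample complexity, with explicit constants, a smaller failure probability, and no factor of the state dimension.

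## 1 Introduction

Model predictive control (MPC) of a nonlinear plant becomes a quadratic program when the cost is quadratic, the constraints are affine, and the predicted states are affine in the planned inputs. Koopman-based MPC [2] obtains such predictions from a dictionary $\Psi$ of observables:

$$
(x_1,\dots,x_H)\approx \mathbf E\,\Psi(x_0)+\mathbf F\,(u_0,\dots,u_{H-1}). \tag{1}
$$

Single-step EDMD [2, 3] builds $\mathbf E$ and $\mathbf F$ from powers of a fitted matrix, which can amplify errors. The multi-step EDMD method of Tan et al. [1] fits (1) directly. Its main guarantee [1, Theorem 2] bounds the excess prediction error with high probability and involves no matrix powers. The subject of this paper is a simpler proof of that guarantee.

### 1.1 Related work

The proof in [1] splits (1) into scalar regressions. For each one, it applies the matrix Bernstein inequality to the Gram matrix, applies it again to a self-adjoint dilation of the cross-moment, and perturbs the inverse Gram matrix. Other finite-data analyses of EDMD include [4] and, more recently, [5], which uses least-squares approximation theory to bound the mean error of a truncated estimator.

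The closest general result is that of Hsu, Kakade and Zhang [6]. They reduce random-design least squares to a lower bound on the Gram matrix and a bound on the correlation between residuals and features; see also [7, 8]. The same reduction is used here. For bounded features, the difficult part is the Gram matrix, and [6, 7] handle it by matrix concentration.

The usual proofs of matrix concentration rest on the Golden–Thompson inequality [9] or Lieb's concavity theorem [10]. More elementary developments use matrix Stein pairs with trace inequalities [11], or symmetrization with the matrix Khintchine inequality [12]. Mourtada and Rosasco [13] avoid matrix concentration, but treat ridge regression in expectation.

Two ingredients of the argument below come from randomized iterative methods. One is the mean-square decay that underlies the randomized Kaczmarz method [14], developed for independent contractions in [15, Section 7.1]. The other is that a product sampled with replacement averages to a power of the sample mean. Recht and Ré [16] use this identity to compare sampling schemes, and for random data they bound such products from below. An upper bound is needed here. The vector inequality in Lemma 2 is due to Pinelis and Sakhanenko [17] (see also [18]) and is reproved in full.

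### 1.2 Contributions

This paper makes two simplifications. First, it replaces matrix concentration by a direct resampling argument (Lemma 1). The inequality obtained is a case of the matrix Chernoff bound [10] with weaker constants; to the author's knowledge, this proof of it is new. Second, it treats all horizons and coordinates as one regression over a subspace of matrices (Lemma 3). The resulting proof of the main theorem imports no concentration or trace inequality. Table 1 compares the routes.

**Table 1. Ingredients of high-probability least-squares bounds.**

| Analysis | Gram matrix | Remaining random term | Outputs |
|---|---|---|---|
| Tan et al. [1] | Matrix Bernstein, then perturbation of the inverse | Matrix Bernstein for a dilation | One regression per horizon step and coordinate |
| Hsu et al. [6] | Matrix tail inequality | Vector and quadratic-form tail inequalities | Scalar |
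| This paper | One product, averaged in two orders | Convexity of $\cosh\sqrt t$ | One regression |

### 1.3 Notations

The Euclidean and spectral norms are written $\|\cdot\|_2$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and the Frobenius norm $\|\cdot\|_F$. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_{\min}$ is the least eigenvalue. Logarithms are natural, and bounds on random variables are understood almost surely.

## 2 Problem Formulation and Preliminaries

Let $x_{t+1}=f(x_t,u_t)$, with states in $\Omega\subseteq\mathbb R^{n_x}$ and inputs in $\mathcal U\subseteq\mathbb R^{n_u}$. Fix a dictionary $\Psi=[\psi_1,\dots,\psi_N]^\top$ and a horizon $H$. A trajectory is generated from independent draws $x_0\sim\mu_x$ and $u_0,\dots,u_{H-1}\sim\mu_u$, where $\mu_x$ and $\mu_u$ are probability measures on $\Omega$ and $\mathcal U$. Stack the inputs into $U$ and the states $x_1,\dots,x_H$ into $X$. The prediction error of (1) is

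$$
\mathbf{Err}^{ms}(\mathbf E,\mathbf F):=\mathbb E\,\|X-\mathbf E\Psi(x_0)-\mathbf FU\|_2^2. \tag{2}
$$

A pair $(\mathbf E,\mathbf F)$ is *causal* if the block of $\mathbf F$ that maps $u_\ell$ to the prediction of $x_t$ vanishes whenever $\ell\ge t$. Let $(\mathbf E_\star,\mathbf F_\star)$ minimize (2) among causal pairs. Given $M_H$ independent trajectories, multi-step EDMD returns

$$
(\widehat{\mathbf E},\widehat{\mathbf F})\in\operatorname*{arg\,min}_{(\mathbf E,\mathbf F)\ \text{causal}}\ \sum_{j=1}^{M_H}\|X_j-\mathbf E\Psi(x_{j,0})-\mathbf FU_j\|_2^2. \tag{3}
$$

## 3 Resampling the Gram Matrix

A small eigenvalue of the Gram matrix $\widehat\Sigma$ makes the powers of $I-\widehat\Sigma/K$ decay slowly. These powers are averages of products of contractions drawn from the data with replacement. In such a product, a sample drawn for the first time shrinks the norm in mean square, and a repeated sample cannot increase it. The products therefore decay quickly, so a small eigenvalue is unlikely.

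**Lemma 1 (Least eigenvalue).** *Let $\chi_1,\dots,\chi_M\in\mathbb R^d$ be i.i.d., with $\mathbb E[\chi_j\chi_j^\top]=I$ and $\|\chi_j\|_2^2\le K$. Put $\widehat\Sigma:=\frac1M\sum_j\chi_j\chi_j^\top$. Then*

$$
\mathbb P\big(\lambda_{\min}(\widehat\Sigma)\le 1/9\big)\le d\,e^{-M/(4K)}.
$$

**Proof.** Note that $K\ge\mathbb E\|\chi_j\|_2^2=d\ge1$. Write $\lambda:=\lambda_{\min}(\widehat\Sigma)$ and $P_j:=I-\chi_j\chi_j^\top/K$. The eigenvalues of $P_j$ lie in $[0,1]$, so $P_j^2\preceq P_j\preceq I$. Hence, for every fixed matrix $W$,

$$
\|P_jW\|_F^2\le\|W\|_F^2,\qquad \mathbb E\|P_jW\|_F^2\le(1-1/K)\,\|W\|_F^2. \tag{4}
$$

Draw $J_1,\dots,J_M$ uniformly from $\{1,\dots,M\}$, independently of each other and of the data. Set $W_0:=I$ and $W_k:=P_{J_k}W_{k-1}$.

*Averaging over the indices first.* Given the data, the factors of $W_M$ are independent with mean $I-\widehat\Sigma/K$. The conditional mean of $W_M$ is therefore $(I-\widehat\Sigma/K)^M$, which has the eigenvalue $(1-\lambda/K)^M$. By Jensen's inequality,

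$$
\mathbb E\,(1-\lambda/K)^{2M}\le\mathbb E\,\|(I-\widehat\Sigma/K)^M\|_F^2\le\mathbb E\|W_M\|_F^2. \tag{5}
$$

*Averaging over the data first.* Fix $J_1,\dots,J_k$. If $J_k$ differs from all earlier indices, then $P_{J_k}$ is independent of $W_{k-1}$, and the second bound in (4) applies. Otherwise use the first bound. Whatever the earlier indices are, at least $M-k+1$ of the $M$ values of $J_k$ are new, and $W_{k-1}$ does not depend on $J_k$. Thus

$$
\mathbb E\|W_k\|_F^2\le\Big(1-\frac{M-k+1}{MK}\Big)\,\mathbb E\|W_{k-1}\|_F^2 .
$$

Since $\|W_0\|_F^2=d$ and $\sum_{k=1}^M(M-k+1)\ge M^2/2$, it follows that

$$
\mathbb E\|W_M\|_F^2\le d\,e^{-M/(2K)}. \tag{6}
$$

If $\lambda\le1/9$, then $(1-\lambda/K)^{-1}\le1+\frac1{9K-1}\le e^{1/(8K)}$, so $(1-\lambda/K)^{2M}\ge e^{-M/(4K)}$. By (5), (6) and Markov's inequality, this has probability at most $d\,e^{-M/(4K)}$. ∎

**Remark 1.** Estimating $\widehat\Sigma-I$ in Frobenius norm would not recover the theorem of [1]. Indeed, $\mathbb E\|\widehat\Sigma-I\|_F^2\ge(d^2-d)/M$, so that route asks for order $d^2$ samples. When $K$ is of order $d$, the theorem requires only order $d\log d$, and Lemma 1 covers that range.

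## 4 Theoretical Analysis

This section turns Lemma 1 into a regression bound and applies it to both forms of EDMD. The theorems are numbered as in [1]. The main result is Theorem 2, whose proof does not use Theorem 1.

### 4.1 Setting and assumptions

Both assumptions below are among those of [1].

**Assumption 1.** $f(\Omega,\mathcal U)\subseteq\Omega$.

**Assumption 2.** For $x\sim\mu_x$ and $u\sim\mu_u$, the vectors $\Psi(x)$ and $u$ each have mean zero and identity covariance. In addition, $|\psi_i(x)|\le B_\psi$ for every $i$, and $\|u\|_2\le R_u$.

For $h\ge1$, write $K_h:=NB_\psi^2+hR_u^2$.

### 4.2 Regression over a subspace

The residuals are controlled by the following classical inequality.

**Lemma 2 (Pinelis–Sakhanenko).** *If $\xi_1,\dots,\xi_M$ are i.i.d. centered vectors in a Euclidean space and $\|\xi_j\|\le1$, then*

$$
\mathbb E\cosh\|\xi_1+\dots+\xi_M\|\le\exp\big(M\,\mathbb E\|\xi_1\|^2\big).
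$$

**Proof.** See Appendix A. ∎

**Lemma 3 (Subspace regression).** *Let $(\chi,Y)\in\mathbb R^d\times\mathbb R^p$ satisfy $\mathbb E[\chi\chi^\top]=I$, $\|\chi\|_2^2\le K$ and $\|Y\|_2\le b$, where $b>0$. Let $(\chi_j,Y_j)_{j=1}^M$ be independent copies, and let $\mathcal V\subseteq\mathbb R^{p\times d}$ be a linear subspace. Let $\Theta_\star$ minimize $\mathcal R(\Theta):=\mathbb E\|Y-\Theta\chi\|_2^2$ over $\mathcal V$, and let $\widehat\Theta$ minimize $\sum_j\|Y_j-\Theta\chi_j\|_2^2$ over $\mathcal V$. If $M\ge12K\log M$, then with probability at least $1-M^{-2}$,*

$$
\mathcal R(\widehat\Theta)\le\mathcal R(\Theta_\star)+972\,\frac{b^2K\log M}{M}.
$$

**Proof.** The claim is vacuous for $M=1$, so let $M\ge2$. Put $r:=Y-\Theta_\star\chi$. Optimality gives $\mathbb E\langle r,D\chi\rangle=0$ for all $D\in\mathcal V$. Since $\mathbb E[\chi\chi^\top]=I$,

$$
\mathcal R(\Theta_\star+D)=\mathcal R(\Theta_\star)+\|D\|_F^2\qquad(D\in\mathcal V). \tag{7}
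$$

Taking $D=-\Theta_\star$ shows that $\mathbb E\|r\|_2^2+\|\Theta_\star\|_F^2\le b^2$. In particular, $\|r\|_2\le b+b\sqrt K\le2b\sqrt K$.

Let $Z$ be the orthogonal projection of $r\chi^\top$ onto $\mathcal V$. Then $\langle Z,D\rangle=\langle r,D\chi\rangle$ for $D\in\mathcal V$, and $\|Z\|_F\le\sqrt K\|r\|_2$. Consequently,

$$
\mathbb EZ=0,\qquad \mathbb E\|Z\|_F^2\le b^2K,\qquad\|Z\|_F\le2bK. \tag{8}
$$

Let $r_j,Z_j$ be the corresponding sample quantities, and put $S:=\sum_jZ_j$ and $\Delta:=\widehat\Theta-\Theta_\star$. Optimality of $\widehat\Theta$ in the direction $\Delta\in\mathcal V$ reads $\sum_j\langle r_j-\Delta\chi_j,\Delta\chi_j\rangle=0$. Therefore

$$
M\lambda_{\min}(\widehat\Sigma)\,\|\Delta\|_F^2\le\sum_j\|\Delta\chi_j\|_2^2=\langle S,\Delta\rangle\le\|S\|_F\|\Delta\|_F. \tag{9}
$$

Set $L:=3\log M$ and $\theta:=\sqrt{L/(Mb^2K)}$. The hypothesis says $M\ge4KL$. By (8), $\|\theta Z\|_F\le1$ and $M\,\mathbb E\|\theta Z\|_F^2\le L$. Lemma 2 with Markov's inequality, and Lemma 1, give respectively

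$$
\mathbb P\big(\theta\|S\|_F\ge2L\big)\le\frac{e^L}{\cosh 2L}\le2M^{-3},\qquad
\mathbb P\big(\lambda_{\min}(\widehat\Sigma)\le1/9\big)\le dM^{-3}.
$$

These probabilities sum to at most $M^{-2}$, because $d+2\le3K\le M$. Outside both events, (9) yields

$$
\|\Delta\|_F^2\le\Big(\frac{18L}{\theta M}\Big)^2=324\,\frac{b^2KL}{M}.
$$

Now apply (7) with $D=\Delta$. ∎

### 4.3 Single-step EDMD

For $(x,u)\sim\mu_x\otimes\mu_u$, define

$$
\mathbf{Err}^{ss}(A,B):=\mathbb E\|\Psi(f(x,u))-A\Psi(x)-Bu\|_2^2 .
$$

Let $(A_\star,B_\star)$ minimize this quantity, and let $(\widehat A,\widehat B)$ minimize its empirical version on $M$ independent samples. Given an output matrix $C$, the recursion

$$
\widehat z_0=\Psi(x_0),\qquad \widehat z_{t+1}=\widehat A\widehat z_t+\widehat Bu_t,\qquad \widehat x_t=C\widehat z_t
$$

defines a predictor $(\mathbf E^{ss},\mathbf F^{ss})$ of the form (1).

**Theorem 1 (Single-step error bound).** *Let Assumptions 1 and 2 hold. Assume also that $x=C\Psi(x)$ on $\Omega$, and that $f(x,u)\sim\mu_x$ when $(x,u)\sim\mu_x\otimes\mu_u$. If $M\ge12K_1\log M$, then with probability at least $1-M^{-2}$,*

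$$
\mathbf{Err}^{ms}(\mathbf E^{ss},\mathbf F^{ss})\le\Gamma_H\Big[\mathbf{Err}^{ss}(A_\star,B_\star)+972\,\frac{NB_\psi^2K_1\log M}{M}\Big], \tag{10}
$$

*where $\Gamma_H:=\sum_{t=1}^H\big(\sum_{\ell=0}^{t-1}\|C\widehat A^{\ell}\|_2\big)^2$.*

**Proof.** See Appendix B. ∎

### 4.4 Multi-step EDMD

**Theorem 2 (Multi-step error bound).** *Let Assumptions 1 and 2 hold, and let $\|x\|_2\le B_x$ on $\Omega$. If $M_H\ge12\,(NB_\psi^2+HR_u^2)\log M_H$, then with probability at least $1-M_H^{-2}$,*

$$
\mathbf{Err}^{ms}(\widehat{\mathbf E},\widehat{\mathbf F})\le\mathbf{Err}^{ms}(\mathbf E_\star,\mathbf F_\star)+972\,\frac{HB_x^2\,(NB_\psi^2+HR_u^2)\log M_H}{M_H}. \tag{11}
$$

**Proof.** Take $\chi:=[\Psi(x_0)^\top,\ U^\top]^\top$ and $Y:=X$. The blocks $\Psi(x_0),u_0,\dots,u_{H-1}$ are independent and centered, each with identity covariance, so $\mathbb E[\chi\chi^\top]=I$. Assumption 2 gives $\|\chi\|_2^2\le K_H$, and Assumption 1 gives $\|Y\|_2^2\le HB_x^2$.

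The causal matrices $[\mathbf E\ \ \mathbf F]$ form a linear subspace $\mathcal V$, and (2) and (3) are the two objectives in Lemma 3. That lemma, with $K=K_H$, $b^2=HB_x^2$ and $M=M_H$, gives (11). ∎

### 4.5 Comparison with the original bounds

Theorem 2 of [1] assumes $M_H\ge C_0K_H\log M_H$. It bounds the excess error by

$$
C_l\,\frac{Hn_xB_x^2K_H\log M_H}{M_H}
$$

with probability at least $1-2Hn_xM_H^{-2}$, for unspecified universal constants $C_0$ and $C_l$. Theorem 2 above implies this statement with $C_0=12$ and $C_l=972$. It also removes the factor $n_x$ from the error and the factor $2Hn_x$ from the failure probability. Both gains come from treating the outputs together. If $B_x$ bounds only the individual coordinates of the state, then $b^2=Hn_xB_x^2$ gives exactly the original expression.

In the same way, (10) implies Theorem 1 of [1], whose failure probability is $2NM^{-2}$. The numerical constants have not been optimized.

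## 5 Conclusion

The finite-sample guarantee for multi-step EDMD follows from a resampled product of contractions, a scalar convexity inequality and the normal equations. No matrix concentration theorem is needed, and the sample complexity is unchanged. Since causality is used only through the subspace $\mathcal V$, the same proof covers any homogeneous linear constraints fixed before sampling, such as a block Toeplitz $\mathbf F$ or a prescribed sparsity pattern in $\mathbf E$. The benchmark is then the best predictor satisfying those constraints.

## Appendix A. Proof of Lemma 2

Fix a vector $s=av$, where $a\ge0$ and $\|v\|=1$. For a vector $z$ of norm $t\le1$, write $\langle v,z\rangle=ct$ with $|c|\le1$. Then

$$
\|s+z\|^2=\tfrac{1+c}2(a+t)^2+\tfrac{1-c}2(a-t)^2 .
$$

The function $y\mapsto\cosh\sqrt y=\sum_{k\ge0}y^k/(2k)!$ is convex on $[0,\infty)$. Hence

$$
\begin{aligned}
\cosh\|s+z\|&\le\cosh a\cosh t+c\sinh a\sinh t\\
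&\le(\cosh t+\sinh t-t)\cosh a+ct\sinh a\\
&\le(1+t^2)\cosh a+\langle v,z\rangle\sinh a .
\end{aligned}
$$

The second line uses $c\sinh a\le\cosh a$ and $\sinh t\ge t$. The third uses $e^t-t\le1+t^2$ on $[0,1]$.

Substitute $z=\xi_j$ and take expectations. The last term vanishes, leaving

$$
\mathbb E\cosh\|s+\xi_j\|\le\big(1+\mathbb E\|\xi_1\|^2\big)\cosh\|s\| .
$$

Apply this conditionally with $s=\xi_1+\dots+\xi_{j-1}$ for $j=1,\dots,M$, and use $1+y\le e^y$. ∎

## Appendix B. Proof of Theorem 1

Take $\chi=[\Psi(x)^\top,\ u^\top]^\top$ and $Y=\Psi(f(x,u))$, and let $\mathcal V$ be the full matrix space. Assumption 2 and independence give $\mathbb E[\chi\chi^\top]=I$ and $\|\chi\|_2^2\le K_1$. Since $f(x,u)\sim\mu_x$, also $\|Y\|_2^2\le NB_\psi^2$. By Lemma 3, with probability at least $1-M^{-2}$, the error $\mathbf{Err}^{ss}(\widehat A,\widehat B)$ is at most the bracket in (10).

The remaining step is the propagation argument of [1]. Fix the training data, take an independent trajectory, and put $\rho_\ell:=\Psi(x_{\ell+1})-\widehat A\Psi(x_\ell)-\widehat Bu_\ell$. Unrolling the recursion gives

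$$
x_t-\widehat x_t=\sum_{\ell=0}^{t-1}C\widehat A^{\,t-1-\ell}\rho_\ell .
$$

Each pair $(x_\ell,u_\ell)$ has law $\mu_x\otimes\mu_u$, so $\mathbb E\|\rho_\ell\|_2^2=\mathbf{Err}^{ss}(\widehat A,\widehat B)$. Applying the triangle inequality in $L^2$, squaring, and summing over $t$ gives

$$
\mathbf{Err}^{ms}(\mathbf E^{ss},\mathbf F^{ss})\le\Gamma_H\,\mathbf{Err}^{ss}(\widehat A,\widehat B),
$$

which proves (10). ∎
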